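\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\out}{\mathrm{out}}
\newcommand{\into}{\mathrm{in}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\QEDA}{\hfill$\blacksquare$}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Drain-Diffusion: Routing Within a Constant Factor of the Clairvoyant Pareto Boundary in Uniclass Networks with a Capacity Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A routing policy, called Drain-Diffusion (DD), is proposed for multihop networks with divisible traffic and one destination.
Its queue congestion plus weighted quadratic routing cost is compared, under arbitrary arrivals, with that of benchmarks that know the future.
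On a static network without interference, DD reads only the current queues.
It is within a factor $2$ of every benchmark if links are uncapacitated, and within $4/\epsilon$ of every benchmark that uses at most a fraction $1/(1+\epsilon)$ of each capacity, $0<\epsilon\leqslant1$.
Under fading and interference, a framed version of DD runs on top of a given link scheduler with known service guarantees.
It is within a constant factor of every benchmark whose mean flows fit, with a margin, in the capacities offered by that scheduler.
The constant depends on the margin, the in-degree, the scheduler's cycle length and the variability of the links, but not on the number of nodes, the traffic or the weight.
In contrast, the Heat-Diffusion policy, which was stated to be Pareto optimal, loses a factor of order $N$ in delay on a line of $N$ nodes.
The order $1/\epsilon$ of the static bound is optimal, and so is, for deterministic policies, the linear dependence on the cycle length.
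\end{abstract}

\section{Introduction}

Back-Pressure (BP) routing~\cite{TE92} stabilizes a wireless network without knowing its traffic, but stability says little about delay or transmission cost.
Banirazi, Jonckheere and Krishnamachari~\cite{BJK} introduced Heat-Diffusion (HD) to control both.
Their main theorem~\cite[Th.~9]{BJK} states that HD traces the Pareto boundary of average queue congestion and average quadratic routing cost as a parameter $\beta$ varies.
The comparison is with policies that act on current queues and channel states, under stationary traffic and K-hop interference.
The theorem also assumes a convex performance region, an optimal-substructure property, and link capacities large enough to carry a reference heat flow.

Section~\ref{s:example} shows that this conclusion fails on a line, by a factor that grows with its length.
We therefore ask which Pareto guarantee can hold on networks of every size, and answer with a policy called Drain-Diffusion (DD).
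Compared with the statement in~\cite{BJK}:
(i)~the benchmark may know all future arrivals and channel states;
(ii)~the traffic is an arbitrary sequence, and the bounds hold for finite traffic as well as in the long run;
(iii)~neither convexity nor optimal substructure is assumed.
The guarantee is a constant factor, not exact optimality, and on capacitated links it needs a capacity margin.
Against such benchmarks, both concessions are unavoidable.

{\it Related works---}Drift-plus-penalty comes within $O(1/V)$ of the minimum cost with backlog $O(V)$~\cite{Neely}.
Under regularity conditions, estimating Lagrange multipliers lowers the backlog to $O(\sqrt V\log^2V)$~\cite{HN,CLG}.
These results describe one end of the Pareto boundary, with constants that depend on the network.
Reinforcement learning approaches the minimum delay of Markovian networks, under drift and reachability assumptions, by solving a truncated decision process~\cite{LXM}.

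For one server, fractional delay plus energy admits the competitive ratio $2$~\cite{BCP}.
For networks of speed-scalable servers with stochastic arrivals, the ratios of~\cite{VN} depend on the network, a dependence recently removed by Khanna~\cite{Khanna}.
For arbitrary arrivals, the greedy method of~\cite{GKP} can be applied to a time-expanded graph, where it gives a factor $4$ for uncapacitated quadratic costs by keeping reservations.
Delay bounds with speed augmentation are known for trees~\cite{IM} and for wireless gathering over unit-rate links~\cite{BKMS}.

The closest work in method is that of Chen, Im and Petety~\cite{CIP}.
They show that descending the optimal cost of finishing the current jobs is competitive with $(1+\epsilon)$ speed when that cost is supermodular.
Theorems~\ref{th:key} and~\ref{th:static} carry their principle to store-and-forward routing with link costs, using dual fitting as in~\cite{AGK,DH} and a lattice argument of Topkis~\cite{Topkis}.
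Optimal draining toward one destination goes back at least to~\cite{HO}.
Our main new tool is Th.~\ref{th:cut}, which compares DD with flows that cross many links in one slot.
It is what allows fading and interference to be handled with no loss that grows with the network.

{\it Contributions---}For divisible traffic with one destination, we prove the following.

{\it (Pareto)} On a static, interference-free network with uncapacitated links, the curve traced by DD passes within a factor $2$, in both coordinates, of every point that a clairvoyant benchmark can reach.

{\it (Delay)} On a static, interference-free network with capacities, DD at $\beta=0$ has at most $1+1/\epsilon$ times the delay of any benchmark with capacity margin $1+\epsilon$.
For every $\beta<1$ and $\epsilon\leqslant1$, its weighted objective is within $4/\epsilon$.

{\it (Wireless)} With fading and interference, framed DD is within a factor independent of the number of nodes.
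It needs a link scheduler with known service guarantees, and the benchmark's mean flows must fit in that scheduler's effective capacities with margin $1+\epsilon$.

{\it (Limits)} No causal policy improves the order $1/\epsilon$ in (Delay).
No deterministic one improves the linear dependence on the scheduler's cycle length in (Wireless).

{\it Organization---}Section~\ref{s:prelim} gives the model and Sec.~\ref{s:dd} the policy.
Its key property appears in Sec.~\ref{s:key} and is applied to static networks in Sec.~\ref{s:static}.
Section~\ref{s:cut} treats cut-through flows, Sec.~\ref{s:wireless} wireless networks, and Sec.~\ref{s:limits} lower bounds.

{\it Notation---}Vectors are bold, and $\preccurlyeq$, $\vee$ and $\wedge$ are entrywise comparison, maximum and minimum.
For a nonnegative vector, $|\bs x|$ is the sum of its entries.
We write $z^+=\max\{z,0\}$, and denote a link by $e$ or by $ij$.

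\textit{\textbf{Note:}} The Appendix contains the proofs. None of them relies on a result of~\cite{BJK}.

\section{Preliminaries}
\label{s:prelim}

A uniclass network is a directed graph with a destination $d$ and $N$ other nodes, each having a path to $d$.
No link leaves $d$, and node vectors omit $d$.
At slot $n$, link $e$ has capacity $\mu_e(n)$ and cost factor $\rho_e(n)>0$.
For a vector $\bs f$ of link transmissions, let $\bs f^\out$ and $\bs f^\into$ be the totals leaving and entering each node, and put $\bs B\bs f=\bs f^\out-\bs f^\into$.
The queues obey
\begin{equation}\label{dyn}
\bs q(n+1)=\bs q(n)+\bs a(n)-\bs B\bs f(n),\qquad \bs q(0)=\bs0,
\end{equation}
subject to $\bs0\preccurlyeq\bs f(n)\preccurlyeq\bs\mu(n)$ and $\bs f^\out(n)\preccurlyeq\bs q(n)$.
The links used in one slot must not interfere.
As in~\cite{BJK}, transmissions may be fractional.

The {\it traffic} $\bs a(n)\succcurlyeq\bs0$ is any fixed sequence, called {\it finite} if it is eventually zero.
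Random traffic that is independent of the channels is covered by conditioning on it.

\begin{definition}
A network is {\it static} if $\mu_e\in(0,\infty]$ and $\rho_e$ are constant and there is no interference, so that all links may be used at once.
\end{definition}

\begin{definition}
A {\it causal policy} chooses $\bs f(n)$ from the arrivals before slot $n$ and the channel states up to slot $n$.
A {\it benchmark} is any feasible sequence $\bs f^\star(n)$, chosen with knowledge of the entire future.
It has {\it margin} $s\geqslant1$ if $\bs f^\star(n)\preccurlyeq\bs\mu(n)/s$ for all $n$.
Its quantities carry a star.
\end{definition}

\subsection{Problem Statement}

Total queue congestion, which equals total delay, and total routing cost are
\[
Q=\sum\nolimits_n|\bs q(n)|,\qquad R=\sum\nolimits_n\sum\nolimits_e\rho_e(n)f_e(n)^2 .
\]
For $\beta\in[0,1)$, the objective $(1-\beta)Q+\beta R$ is proportional to $Q+VR$ with $V=\beta/(1-\beta)$.
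We seek a causal policy for which $Q+VR$ is at most a constant times $Q^\star+VR^\star$.
Results are stated for finite traffic, and Cor.~\ref{cor:avg} transfers them to long-run averages.

\subsection{Heat-Diffusion (HD) Policy}

Over each link activated by its max-weight scheduler, HD sends
\[
f_{ij}=\min\{\phi_{ij}(q_i-q_j)^+,\mu_{ij}\},\qquad \phi_{ij}=(1-\beta)/\vartheta_{ij}+\beta/\rho_{ij},
\]
where $q_d=0$, and $\vartheta_{ij}$ is $1$ for $j=d$ and $2$ otherwise.
Thus the temperature of a node is its queue length.

\section{Drain-Diffusion (DD) Policy}
\label{s:dd}

DD takes the temperature of a node to be the marginal cost of draining one more packet from it.
The network is static until Sec.~\ref{s:wireless}, except in the example below.

\subsection{DD Algorithm}

Let $c(\bs f)=V\sum_e\rho_ef_e^2$.
A {\it draining plan} for a backlog $\bs x$ is a feasible sequence $\bs f_0,\bs f_1,\ldots$ with $\bs x_0=\bs x$ and $\bs x_{t+1}=\bs x_t-\bs B\bs f_t$.
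Define
\begin{equation}\label{Phi}
\Phi(\bs x)=\inf\sum\nolimits_{t\geqslant0}\bigl(|\bs x_t|+c(\bs f_t)\bigr)
\end{equation}
over all such plans. At slot $n$, DD with weight $V$ takes two steps.
\begin{enumerate}
\item {\it DD planning:} Find any optimal draining plan for $\bs q(n)$.
\item {\it DD forwarding:} Transmit its first vector $\bs f_0$ and discard the rest.
\end{enumerate}

\begin{definition}
A {\it temperature field} $\Theta=(\bs\theta_t)_{t\geqslant0}$ is an eventually zero sequence of nonnegative node vectors with $\theta_{t,i}\leqslant1+\theta_{t+1,i}$.
With $\theta_{t,d}=0$, its {\it tensions} are $\gamma_{t,ij}=(\theta_{t,i}-\theta_{t+1,j}-1)^+$.
Its {\it value} at $\bs x$ is
\[
D_{\bs x}(\Theta)=\bs\theta_0^\top\bs x-\sum\nolimits_tc^*(\bs\gamma_t),
\]
where
\begin{equation}\label{conj}
c^*(\bs\gamma)=\sup_{\bs0\preccurlyeq\bs f\preccurlyeq\bs\mu}\bigl(\bs\gamma^\top\bs f-c(\bs f)\bigr)=\sum_e\int_0^{\mu_e}(\gamma_e-2V\rho_ez)^+\,dz .
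\end{equation}
\end{definition}

\begin{lemma}\label{lem:dual}
The infimum in \eqref{Phi} is attained by a plan that empties the network in finitely many slots, and $\Phi(\bs x)=\max_\Theta D_{\bs x}(\Theta)$.
\end{lemma}

\subsection{Highlights of DD Design}

{\it H1:} DD uses no statistics and no history.
It belongs to the class of queue-based policies considered in~\cite{BJK}.

{\it H2:} For $V>0$, complementary slackness gives $f_e=\min\{\gamma_{0,e}/(2V\rho_e),\mu_e\}$ for an optimal field.
This is the diffusion law of HD, driven by different temperatures.

{\it H3:} Planning is a convex minimum-cost flow problem on a time-expanded graph.
By the proof of Lem.~\ref{lem:dual}, the number of layers is polynomial in $N$, $|\bs q|$, $1/\min\mu_e$ and $V\max\rho_e$.
This is a centralized computation, heavier than HD weighting.
For $V=0$ and integer data the plan can be chosen integral, so packets need not be split.

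\subsection{Illustrative Example}
\label{s:example}

{\it Line network:}
Take the line $1\to2\to\cdots\to N\to d$ with $N$ even, 1-hop interference, and $\mu_e=8$, $\rho_e=2$ on all links.
One packet arrives at node $1$ in every slot.
Let $f_i$ and $\delta_i$ be the transmission and the queue-differential on the link leaving node $i$.

For every $\beta\in[0,1]$, HD has $f_i\leqslant\delta_i^+/2$ for $i<N$ and $f_N\leqslant\delta_N^+$.
One slot lowers $\delta_i$ by at most $2f_i$ for $i<N$, and lowers $\delta_N$ by at most $f_N$.
So all differentials stay nonnegative.
If the average backlog is finite, every link carries mean rate $1$.
As $|\bs q|=\sum_ii\,\delta_i$, the average backlog of HD is then at least $\sum_{i<N}2i+N=N^2$.
Links $2j-1$ and $2j$ are never active together, so their joint cost $2(f_{2j-1}+f_{2j})^2$ averages at least $8$.
The average routing cost is therefore at least $4N$.

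Now let each node forward two packets whenever it holds two.
Adjacent links alternate, the average backlog is $N+\frac12$, and the average routing cost is $4N$.
This queue-based rule dominates HD for every $\beta$, by a factor above $N-\frac12$ in delay.
Hence~\cite[Th.~9]{BJK} can hold only if its hypotheses are read as excluding this line.
On the same line, the results of Sec.~\ref{s:wireless} keep the objective of framed DD within an absolute constant factor of that of the rule.

\section{Key Property of DD Policy}
\label{s:key}

DD computes a new plan in each slot.
Because there is only one destination, arrivals never force a temperature down.
The successive optimal fields can thus be joined into a single field that certifies the performance of the whole run.

\begin{theorem}[DD Key Property]\label{th:key}
On a static network with finite traffic, DD empties the network in finite time and has $VR\leqslant Q$.
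There is a temperature field $(\bs\theta(n))_{n\geqslant0}$, with tensions $\bs\gamma(n)$, such that
\[
Q+VR\leqslant\sum\nolimits_n\bs\theta(n+1)^\top\bs a(n),\qquad H:=\sum\nolimits_nc^*(\bs\gamma(n))\leqslant Q .
\]
If all capacities are infinite, then also $H\leqslant VR$.
\end{theorem}

\section{DD Pareto Performance on Static Networks}
\label{s:static}

\begin{theorem}[DD Pareto Performance]\label{th:static}
Consider a static uniclass network with finite traffic, and let $V\geqslant0$.

(a) Against every benchmark with margin $s\geqslant1$, DD with weight $V$ satisfies
\[
(1-1/s)\,Q+VR\leqslant Q^\star+sVR^\star .
\]

(b) If all capacities are infinite, then against every benchmark
\[
Q\leqslant Q^\star+VR^\star\qquad\text{and}\qquad VR\leqslant Q^\star+VR^\star .
\]

(c) If all capacities are infinite, DD with weight $(\sqrt3-1)V$ satisfies
\[
Q+VR\leqslant(1+\sqrt3/2)(Q^\star+VR^\star)
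\]
against every benchmark.
\end{theorem}

For $s=1+\epsilon\leqslant2$, part (a) bounds the ratio of objectives by $(1+\epsilon)^2/\epsilon\leqslant4/\epsilon$, and at $V=0$ it gives $Q\leqslant(1+1/\epsilon)Q^\star$.
With no margin at all, it still gives $R\leqslant R^\star+Q^\star/V$ for $V>0$.
Choosing $V=tQ^\star/R^\star$ in part (b) compares the two coordinates separately.

\begin{corollary}
On a static uncapacitated network with nonzero finite traffic, let $(Q^\star,R^\star)$ be any finite point reached by a benchmark.
For every $t>0$ there is a $\beta$ at which DD has $Q\leqslant(1+t)Q^\star$ and $R\leqslant(1+1/t)R^\star$.
\end{corollary}

\section{Store-and-Forward vs Cut-Through Flows}
\label{s:cut}

To average out fading and interference, we will let one step of DD last for a frame of many slots.
DD then moves a packet one hop per frame, while the benchmark may move it many hops.
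Slowing the benchmark down hop by hop does not work, since packets from different distances can then reach a link together and overload it.
We instead compare DD directly with the following relaxation.

\begin{definition}
A {\it cut-through flow} is a sequence of link vectors $\bs h(n)\succcurlyeq\bs0$ such that
\[
\bs y(0)=\bs0,\qquad \bs y(n+1)=\bs y(n)+\bs a(n)-\bs B\bs h(n)\succcurlyeq\bs0 .
\]
It need not satisfy $\bs h^\out(n)\preccurlyeq\bs y(n)$.
\end{definition}

The field of Th.~\ref{th:key} does not bound such flows, because temperatures can jump upward in time.
We remove the jumps in a way that does not increase the total tension, apart from a fixed toll per hop.

Fix an integer $L\geqslant1$ and let $[z]=\min\{z^+,L\}$.
For a finitely supported $u:\mathbb Z\to[0,\infty)$, define
\[
\mathcal Su(k)=\sum\nolimits_{j\geqslant0}\,[u(k+j)-jL].
\]
This cuts $u$ into layers of height $L$ and moves layer $j$ earlier by $j$ slots, a discrete form of Brenier's transport-collapse operator~\cite{Brenier}.
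Let $\mathcal P$ be the projection in $\ell^2(\mathbb Z)$ onto the closed convex set $\{v:v(k+1)-v(k)\leqslant L\ \forall k\}$, a form of isotonic regression~\cite{RWD}.
Put $\mathcal T=\mathcal P\mathcal S$.
All three operators commute with time shifts.

\begin{lemma}\label{lem:smooth}
Let $u,v:\mathbb Z\to[0,\infty)$ be finitely supported.

(i) If $u(k+j)\geqslant u(k)-j$ for all $j\geqslant0$, then $\mathcal Tu(k)\geqslant\frac L{L+1}\,u(k)$.

(ii) For every $\tau\geqslant0$,
\[
\sum\nolimits_k\bigl(\mathcal Tu(k)-\mathcal Tv(k)-5L-2\tau\bigr)^+\leqslant\sum\nolimits_k\bigl(u(k)-v(k+1)-1-\tau\bigr)^+ .
\]
\end{lemma}

The coefficient $1$ on the right of (ii) is what allows an arbitrarily small margin.

\begin{theorem}[DD vs Cut-Through Flows]\label{th:cut}
Run DD with weight $V$ on a static network with finite traffic.
For all $s\geqslant1$, all integers $L\geqslant1$, and every cut-through flow with $\bs h(n)\preccurlyeq\bs\mu/s$,
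\[
\frac L{L+1}(Q+VR)\leqslant\frac Qs+7L\sum_n\bigl(|\bs y(n)|+|\bs h(n)|\bigr)+2sV\sum_{n,e}\rho_eh_e(n)^2 .
\]
\end{theorem}

\section{DD Pareto Performance on Wireless Networks}
\label{s:wireless}

We now allow random channels and any interference model.
A causal {\it link scheduler} activates a non-interfering set of links in each slot.
The capacity {\it offered} to link $e$ is $\mu_e(n)$ when $e$ is active, and zero otherwise.
Time is divided into {\it cycles} of $\chi$ slots.

\begin{assumption}\label{ass}
There are known numbers $m_e>0$, $\rho_e>0$, $p\in(0,1]$ and $\kappa\geqslant1$ with the following properties.
The total capacity $O_e$ offered to link $e$ in any cycle satisfies
\[
O_e\leqslant\chi m_e/p,\qquad \E\{O_e\mid\text{history before the cycle}\}\geqslant\chi m_e ,
\]
and $\rho_e\leqslant\rho_e(n)\leqslant\kappa\rho_e$ in every slot.
\end{assumption}

We call $m_e$ the {\it effective capacity}.
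Channels may be nonstationary and correlated across links.
Let $\Delta$ be the largest in-degree of a node other than $d$.

\subsection{Framed DD Algorithm}

Fix $\epsilon\in(0,1]$ and put $\alpha=\epsilon/8$.
A {\it frame} consists of $W$ slots, where $W$ is a multiple of $\chi$ with
\begin{equation}\label{W}
W\geqslant\frac{3\chi\ln(2\Delta+2)}{p\,\alpha^2}.
\end{equation}

\begin{enumerate}
\item {\it Planning:}
Simulate DD, one step per frame, on a static reference network with the same graph, cost factors $\rho_e$, and
\[
\text{capacities }\ \nu_e=\frac{Wm_e}{(1+\alpha)^2},\qquad\text{weight }\ V'=\frac{\kappa\chi V}{pW^2}.
\]
Its arrival vector $\bs b(k)$ is the total real arrival in frame $k$.
Its transmission $\bs g(k)$ is therefore known at slot $kW$.

\item {\it Releasing:}
Job $(e,k)$ is to send the amount $g_e(k)$ over link $e$.
It starts at the first cycle boundary, not before slot $kW$, by which the jobs of index $k-1$ on $e$ and on all links entering the tail of $e$ have finished.

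\item {\it Forwarding:}
A running job uses the fraction $g_e(k)/\nu_e$ of the offered capacity in each slot until $g_e(k)$ is sent.
It finishes at the end of the cycle in which the capacity offered since its start reaches $\nu_e$.
\end{enumerate}

Step 2 is a local synchronizer in the sense of Awerbuch~\cite{Awerbuch}.
A link waits only for its neighbors, so its expected lag does not grow with the network.

\subsection{Performance of Framed DD}

\begin{theorem}[Wireless Pareto Performance]\label{th:wireless}
Consider a uniclass wireless network and a link scheduler that meet Assum.~\ref{ass}, with any finite traffic and any $V\geqslant0$.
Framed DD is feasible.
For every benchmark such that
\begin{equation}\label{fit}
\frac1W\sum\nolimits_{n\in\text{frame}}\E f_e^\star(n)\leqslant\frac{m_e}{1+\epsilon}\qquad\text{for all links and frames,}
\end{equation}
it satisfies, with an absolute constant $C$,
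\[
\E Q+V\,\E R\leqslant C\Bigl(\frac W{\epsilon^2}\,\E Q^\star+\frac{\kappa\chi}{p\,\epsilon}\,V\,\E R^\star\Bigr).
\]
\end{theorem}

Condition \eqref{fit} plays the role of~\cite[Assum.~2]{BJK}, which asks the reference heat flow to fit in the effective capacities of some schedule.
Here the scheduler must be supplied.
The simplest choice activates $\chi$ fixed sets of links in turn.
Taking $m_e=\E\mu_e(n)/\chi$ and the least admissible $W$ gives the following.

\begin{corollary}\label{cor:khop}
Suppose the links are partitioned into $\chi$ non-interfering sets.
Let channel states be i.i.d.\ over slots, with known positive mean capacities, $\mu_e(n)\leqslant\E\mu_e(n)/p$ and $\rho_e\leqslant\rho_e(n)\leqslant\kappa\rho_e$.
For every finite traffic and every $V\geqslant0$, the expected objective of framed DD is within a factor
\[
O\Bigl(\frac\chi p\Bigl(\frac{\ln(2\Delta+2)}{\epsilon^4}+\frac\kappa\epsilon\Bigr)\Bigr)
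\]
of that of every benchmark with margin $(1+\epsilon)\chi$.
\end{corollary}

Under K-hop interference, greedy coloring bounds $\chi$ in terms of K and the maximum degree, so this factor does not depend on $N$.
With fading but no interference, $\chi=1$ and the margin is only $1+\epsilon$.

\begin{corollary}\label{cor:avg}
Let the traffic be infinite, and let the benchmark have finite long-run average expected backlog.
Under the other hypotheses of Th.~\ref{th:static} and Th.~\ref{th:wireless}, their inequalities remain true when each side is replaced by the $\limsup$ of $1/T$ times its sum over the first $T$ slots.
\end{corollary}

\begin{remark}
On a static network, DD thus has finite average backlog whenever some benchmark with margin above $1$ has finite average backlog and cost.
We do not claim throughput optimality under interference, where a scheduler chosen without knowledge of the traffic may give up a factor $\chi$.
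Also, unlike DD, framed DD keeps state, namely the reference queues and the pending jobs.
\end{remark}

\section{Limits of Causal Routing}
\label{s:limits}

Both lower bounds concern delay, that is, $\beta=0$.
They adapt known adversaries, from restricted machine scheduling~\cite{GK} and from broadcast scheduling~\cite{KPV} respectively.

\begin{theorem}[Lower Bounds]\label{th:lower}
(a) There is a static network on four nodes with the following property.
For every $\epsilon\in(0,1/7]$ and every causal policy, possibly randomized, some finite traffic and some benchmark with margin $1+\epsilon$ give $\E Q/Q^\star\geqslant1/(900\epsilon)$.

(b) For every even $\chi$ there is a network with $\chi$ links, constant channels and 1-hop interference with the following property.
For every deterministic causal policy, the supremum of $Q/Q^\star$ over finite traffic and benchmarks with margin $2\chi$ is at least $\chi/2$.
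\end{theorem}

By (a), no finite factor is possible on capacitated networks without a margin.
The network in (b) has $\Delta=0$ and $p=\kappa=1$, so Cor.~\ref{cor:khop} with $\epsilon=1$ matches it up to a constant.

\section{Conclusion}

Replacing queue lengths by marginal draining costs turns diffusion routing into a policy whose Pareto guarantee does not depend on network size or on a traffic model.
On static networks the factor is $2$ without capacities and of the optimal order $1/\epsilon$ with margin $1+\epsilon$.
Under fading and interference it remains independent of the number of nodes, for benchmarks that fit with a margin in the capacities of the given scheduler.
Two questions remain open: whether a traffic-adaptive scheduler can reduce the margin in Cor.~\ref{cor:khop} to $1+\epsilon$, and whether the wireless guarantee can be attained from current queues and channel states alone.

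\section*{Appendix\\Proof of Theorems and Lemmas}

\subsection*{Proof of Lemma~\ref{lem:dual}}

Take any field and any $\bs f\succcurlyeq\bs0$ with $\bs f^\out\preccurlyeq\bs x$.
Separating what stays from what moves,
\begin{align}
\bs\theta_t^\top\bs x-\bs\theta_{t+1}^\top(\bs x-\bs B\bs f)
&=\sum_i(\theta_{t,i}-\theta_{t+1,i})(x_i-f_i^\out)+\sum_{ij}(\theta_{t,i}-\theta_{t+1,j})f_{ij}\nonumber\\
&\leqslant|\bs x|+\bs\gamma_t^\top\bs f.\label{step}
\end{align}
Sum this along a draining plan and use
\begin{equation}\label{young}
\bs\gamma_t^\top\bs f_t\leqslant c(\bs f_t)+c^*(\bs\gamma_t).
\end{equation}
It follows that $D_{\bs x}(\Theta)\leqslant\Phi(\bs x)$.
Also $\Phi(\bs x)<\infty$, since small batches can be sent one at a time along paths to $d$.

Choose $0<\eta<\min\mu_e$ with $2NV\eta\max\rho_e<1$.
Put $t_0=\lceil\Phi(\bs x)/\eta\rceil$ and $T=t_0+N+1$.
Minimize the sum in \eqref{Phi} over $t<T$ only, with no terminal condition.
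Writing $\bs u_t\succcurlyeq\bs0$ for the amounts that stay, the constraints are $\bs0\preccurlyeq\bs f_t\preccurlyeq\bs\mu$ and
\[
\bs u_0+\bs f_0^\out=\bs x,\qquad \bs u_t+\bs f_t^\out=\bs u_{t-1}+\bs f_{t-1}^\into\quad(0<t<T).
\]
This is a convex quadratic program on a nonempty polytope.
So the equalities have optimal Lagrange multipliers $\bs\theta_t$, with no duality gap.
Set $\bs\theta_t=\bs0$ for $t\geqslant T$.
Minimizing the Lagrangian over $\bs u_t$ forces $\theta_{t,i}\leqslant1+\theta_{t+1,i}$, and minimizing over $\bs f_t$ gives $-c^*(\bs\gamma_t)$.
Taking positive parts of the multipliers preserves these inequalities, raises no tension, and does not lower $\bs\theta_0^\top\bs x$.
Hence some field has value at least the truncated optimum.

It remains to show that an optimal truncated plan has $\bs x_T=\bs0$, for then the truncated optimum equals $\Phi(\bs x)$.
Its cost is at most $\Phi(\bs x)$ and $|\bs x_t|$ is nonincreasing, so $|\bs x_{t_0}|\leqslant\eta$.
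All transmissions from slot $t_0$ on are thus at most $\eta$.
If $\bs x_T\neq\bs0$, a positive amount follows a path of the time-expanded graph that stays in the network during slots $t_0,\ldots,T-1$.
Divert a small part of it at slot $t_0$ to a shortest route to $d$.
This respects the capacities and saves at least $N+1$ per unit.
Its marginal cost is at most $N(1+2V\eta\max\rho_e)<N+1$, contradicting optimality.
\QEDA

\subsection*{Proof of Theorem~\ref{th:key} (DD Key Property)}

{\it One slot.}
Let $\Theta$ be an optimal field for $\bs x$, and let $\Theta'=(\bs\theta_{t+1})_{t\geqslant0}$ be its shift.
Let $\bs f$ be the first vector of any optimal plan, and put $\bs x'=\bs x-\bs B\bs f$.
By Lem.~\ref{lem:dual}, \eqref{step} and \eqref{young} are equalities at every step of that plan.
Hence the tail of the plan costs $D_{\bs x'}(\Theta')$.
So $\Theta'$ is optimal for $\bs x'$, and
\begin{equation}\label{bellman}
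\Phi(\bs x)=|\bs x|+c(\bs f)+\Phi(\bs x').
\end{equation}
Next we show that
\begin{equation}\label{ham}
c(\bs f)\leqslant c^*(\bs\gamma_0)\leqslant|\bs x|,
\end{equation}
with equality on the left if all capacities are infinite.
For the right inequality, $\theta_{1,i}\geqslant\theta_{0,i}-1$ gives
\[
D_{\bs x}(\Theta)\geqslant D_{\bs x}(\Theta')\geqslant D_{\bs x}(\Theta)-|\bs x|+c^*(\bs\gamma_0).
\]
For the left one, let $V>0$.
Equality in \eqref{young} means $f_e=\min\{\gamma_{0,e}/(2V\rho_e),\mu_e\}$.
So $c^*(\bs\gamma_0)=\bs\gamma_0^\top\bs f-c(\bs f)\geqslant c(\bs f)$, with equality for infinite capacities.
If $V=0$, then $c=0$, and for infinite capacities the only finite value of $c^*$ is $0$.

{\it Arrivals.}
Let $\Theta$ be optimal for $\bs x$, and let $\tilde\Theta$ be optimal for $\tilde{\bs x}\succcurlyeq\bs x$.
Both $\Theta\vee\tilde\Theta$ and $\Theta\wedge\tilde\Theta$ are fields.
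Every convex function $\varphi$ satisfies
\[
\varphi\bigl((u\vee\tilde u)-(v\vee\tilde v)\bigr)+\varphi\bigl((u\wedge\tilde u)-(v\wedge\tilde v)\bigr)\leqslant\varphi(u-v)+\varphi(\tilde u-\tilde v),
\]
because the arguments on the left lie between those on the right and have the same sum.
Each link term of $c^*(\bs\gamma_t)$ is a convex function of $\theta_{t,i}-\theta_{t+1,j}$.
Therefore
\[
D_{\tilde{\bs x}}(\Theta\vee\tilde\Theta)+D_{\bs x}(\Theta\wedge\tilde\Theta)\geqslant\Phi(\tilde{\bs x})+\Phi(\bs x)+(\tilde{\bs x}-\bs x)^\top(\bs\theta_0-\tilde{\bs\theta}_0)^+ .
\]
The last term is nonnegative and $D_{\bs x}\leqslant\Phi(\bs x)$.
So $\Theta\vee\tilde\Theta$ is optimal for $\tilde{\bs x}$, and it dominates $\Theta$.

{\it Joining the fields.}
Start with $\Theta^0=0$.
Given $\Theta^n$ optimal for $\bs q(n)$, the two steps above provide a field $\Theta^{n+1}$ that is optimal for $\bs q(n+1)$ and dominates the shift of $\Theta^n$.
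When $\bs a(n)=\bs0$, take the shift itself.
Then $\Theta^n=0$ for large $n$, and from that time $|\bs q(n)|\leqslant\Phi(\bs q(n))=0$.

Set $\bs\theta(n)=\bs\theta^n_0$.
As $\bs\theta(n+1)\succcurlyeq\bs\theta^n_1$, this sequence is a field and $\bs\gamma(n)\preccurlyeq\bs\gamma^n_0$.
Summing \eqref{ham} gives $VR\leqslant Q$ and both bounds on $H$.
Finally, evaluating $\Theta^{n+1}$ at $\bs q(n+1)$ and at $\bs q(n+1)-\bs a(n)$ gives
\[
\Phi(\bs q(n+1))\leqslant\Phi\bigl(\bs q(n)-\bs B\bs f(n)\bigr)+\bs\theta(n+1)^\top\bs a(n).
\]
Combining this with \eqref{bellman} and summing over $n$ proves the bound on $Q+VR$.
\QEDA

\subsection*{Proof of Theorem~\ref{th:static} (DD Pareto Performance)}

Apply \eqref{step} to the field of Th.~\ref{th:key} with $\bs x=\bs q^\star(n)$ and $\bs f=\bs f^\star(n)$.
Since $\bs q^\star(0)=\bs0$ and the field is eventually zero, summing over $n$ yields
\[
\sum\nolimits_n\bs\theta(n+1)^\top\bs a(n)\leqslant Q^\star+\sum\nolimits_n\bs\gamma(n)^\top\bs f^\star(n).
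\]
As $s\bs f^\star\preccurlyeq\bs\mu$, we have $s\,\bs\gamma^\top\bs f^\star\leqslant c^*(\bs\gamma)+s^2c(\bs f^\star)$.
Hence
\begin{equation}\label{master}
Q+VR\leqslant Q^\star+H/s+sVR^\star .
\end{equation}
Part (a) follows from $H\leqslant Q$.
Part (b) follows with $s=1$ from $H\leqslant VR\leqslant Q$.

For (c), let $s=(1+\sqrt3)/2$, so that the weight used is $V/s$.
Put $r=VR/s$.
Theorem~\ref{th:key} gives $H\leqslant r\leqslant Q$, and \eqref{master} for this weight gives $Q+(1-1/s)r\leqslant Q^\star+VR^\star$.
The ratio $(Q+sr)/(Q+(1-1/s)r)$ increases with $r$.
It is therefore at most $(1+s)/(2-1/s)=1+\sqrt3/2$.
\QEDA

\subsection*{Proof of Lemma~\ref{lem:smooth}}

We first prove the contraction property of $\mathcal P$: for $u,v\in\ell^2(\mathbb Z)$ and $z>0$,
\begin{equation}\label{contract}
\sum\nolimits_k(\mathcal Pu(k)-\mathcal Pv(k)-z)^+\leqslant\sum\nolimits_k(u(k)-v(k)-z)^+ .
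\end{equation}
The set where $\mathcal Pu-\mathcal Pv>z$ is finite.
Let $I=[k_1,k_2]$ be one of its maximal intervals.
From $k_2$ to $k_2+1$, the increment of $\mathcal Pu$ is smaller than that of $\mathcal Pv$, hence smaller than $L$.
So $\mathcal Pu$ can be lowered slightly on $I$ within the constraint set, and optimality of the projection gives $\sum_I\mathcal Pu\leqslant\sum_Iu$.
Likewise, the increment of $\mathcal Pv$ from $k_1-1$ to $k_1$ is smaller than $L$.
So $\mathcal Pv$ can be raised slightly on $I$, and $\sum_I\mathcal Pv\geqslant\sum_Iv$.
Summing over the intervals proves \eqref{contract}.
Letting $z\downarrow0$ shows that $\mathcal P$ preserves order.Below we use the identity $\sum_{j\geqslant0}[x-jL]=x^+$.

(i) Let $h=\frac L{L+1}u(k)$.
Then $u(k+j)\geqslant h$ for $0\leqslant j\leqslant h/L$.
For every $i\geqslant0$,
\[
\mathcal Su(k-i)\geqslant\sum\nolimits_{j\geqslant i}[u(k-i+j)-jL]\geqslant\sum\nolimits_{j\geqslant i}[h-jL]=(h-iL)^+ .
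\]
Thus $\mathcal Su$ dominates the sequence that equals $(h-iL)^+$ at $k-i$ and vanishes after $k$.
That sequence is fixed by $\mathcal P$, so $\mathcal Tu(k)\geqslant h$.

(ii) Let $m=\lceil(1+\tau)/L\rceil$ and $r(k)=(u(k)-v(k+1)-mL)^+$.
Define
\[
r_j(k)=[u(k)-jL]-[u(k)-r(k)-jL].
\]
Then $r_j\geqslant0$ and $\sum_jr_j(k)\leqslant r(k)$.
Since $u(k)-r(k)\leqslant v(k+1)+mL$,
\[
[u(k+j)-jL]\leqslant[v(k+j+1)-(j-m)L]+r_j(k+j).
\]
Sum over $j$, bounding the first $m$ brackets on the right by $L$ each:
\[
\mathcal Su(k)\leqslant mL+\mathcal Sv(k+m+1)+\sum\nolimits_jr_j(k+j).
\]
By \eqref{contract} and shift invariance,
\[
\sum\nolimits_k\bigl(\mathcal Tu(k)-\mathcal Tv(k+m+1)-mL\bigr)^+\leqslant\sum\nolimits_kr(k).
\]
Now $\mathcal Tv(k+m+1)\leqslant\mathcal Tv(k)+(m+1)L$, and $(2m+1)L\leqslant2\tau+5L$.
As $mL\geqslant1+\tau$, the claim follows.
\QEDA

\subsection*{Proof of Theorem~\ref{th:cut} (DD vs Cut-Through Flows)}

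We may assume the right-hand side is finite.
Extend the field of Th.~\ref{th:key} by zero to negative times.
Put $\psi_i=\mathcal T\theta_i$ for every node, so that $\psi_d=0$.
Lemma~\ref{lem:smooth}(i) gives $\psi_i\geqslant\frac L{L+1}\theta_i$.
By Th.~\ref{th:key} and summation by parts,
\begin{align}
\frac L{L+1}(Q+VR)&\leqslant\sum_n\bs\psi(n+1)^\top\bs a(n)\nonumber\\
&=\sum_n\bigl(\bs\psi(n)-\bs\psi(n+1)\bigr)^\top\bs y(n)+\sum_n\bs\psi(n+1)^\top\bs B\bs h(n).\label{parts}
\end{align}
The sums converge absolutely because $\bs\psi$ is bounded.

Apply Lem.~\ref{lem:smooth}(ii) with $u=\theta_i$, $v(k)=\theta_i(k+1)$ and $\tau=1$.
Its right-hand side vanishes, so $\psi_i(n)-\psi_i(n+1)\leqslant5L+2\leqslant7L$.
The first sum in \eqref{parts} is thus at most $7L\sum_n|\bs y(n)|$.

For $e=ij$, put $\Gamma_e(n)=\psi_i(n+1)-\psi_j(n+1)-5L$.
The second sum in \eqref{parts} equals $5L\sum_n|\bs h(n)|+\sum_{n,e}\Gamma_e(n)h_e(n)$.
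Since $sh_e\leqslant\mu_e$,
\[
s\,\Gamma_eh_e=\int_0^{sh_e}\Gamma_e\,dz\leqslant\int_0^{\mu_e}(\Gamma_e-4V\rho_ez)^+dz+2V\rho_es^2h_e^2 .
\]
Lemma~\ref{lem:smooth}(ii) with $u=\theta_i$, $v=\theta_j$ and $\tau=2V\rho_ez$ gives
\[
\sum\nolimits_n(\Gamma_e(n)-4V\rho_ez)^+\leqslant\sum\nolimits_n(\gamma_e(n)-2V\rho_ez)^+ .
\]
Integrating over $z$, summing over $e$ and using \eqref{conj}, we obtain
\[
\sum\nolimits_{n,e}\Gamma_e(n)h_e(n)\leqslant H/s+2sV\sum\nolimits_{n,e}\rho_eh_e(n)^2 .
\]
The bound $H\leqslant Q$ completes the proof.
\QEDA

\subsection*{Proof of Theorem~\ref{th:wireless} (Wireless Pareto Performance)}

Fix the tie-breaking rule of DD.
The reference run depends only on the traffic, so it is deterministic.
Let $Q_\rf$ and $R_\rf$ be its totals.
Put $w=W/(\chi(1+\alpha)^2)$, so that $\nu_e=w\chi m_e$.
By \eqref{W} and $(1+\alpha)^2\leqslant3/2$,
\begin{equation}\label{w}
\alpha^2pw\geqslant2\ln(2\Delta+2).
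\end{equation}

{\it Feasibility.}
Jobs on one link run one at a time and use at most the offered capacity.
At a slot $n$, let $k$ be the largest index of a job started on a link leaving node $i$.
By the release rule, $i$ has received at least $\sum_{k'<k}(b_i(k')+g_i^\into(k'))$ before slot $n$.
Up to and including slot $n$, it sends at most $\sum_{k'\leqslant k}g_i^\out(k')$.
The second amount does not exceed the first, because the reference run is feasible.

{\it Duration of a job.}
Let $Y=O_e/(\chi m_e)$ in each cycle.
Then $0\leqslant pY\leqslant1$, and $Y$ has conditional mean at least $1$.
By convexity, $e^{-\alpha pY}\leqslant1-(1-e^{-\alpha})pY$.
Hence
\[
\E\{e^{-\alpha pY}\mid\text{history}\}\leqslant e^{-\lambda},\qquad\lambda:=p(1-e^{-\alpha})\geqslant\frac{p\alpha}{1+\alpha}.
\]
Counting cycles from the start of a job, $\exp(\lambda t-\alpha p\sum_{j\leqslant t}Y_j)$ is therefore a supermartingale.
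The duration $\tau$ of the job is the first $t$ at which the sum reaches $w$, and until then the sum is at most $w+1/p$.
Optional stopping at $\min\{\tau,t\}$ and monotone convergence give
\[
\E\{e^{\lambda\tau}\mid\text{history at the start}\}\leqslant A:=e^{\alpha(pw+1)} .
\]
By \eqref{w}, $\lambda W/\chi\geqslant\alpha pw+\alpha^2pw\geqslant\ln A+\ln(2\Delta+2)$.
That is,
\begin{equation}\label{slack}
e^{\lambda W/\chi}\geqslant2(\Delta+1)A .
\end{equation}

{\it Lag of a job.}
Let $\ell_e(k)$ be the number of cycles from slot $kW$ to the finish of job $(e,k)$.
Then $\ell_e(0)=\tau$, and for $k\geqslant1$
\[
\ell_e(k)=\tau+\max\nolimits_{e'}\bigl(\ell_{e'}(k-1)-W/\chi\bigr)^+,
\]
where $e'$ ranges over at most $\Delta+1$ links.
The maximum is known when the job starts.
By induction on $k$ and \eqref{slack},
\[
\E e^{\lambda\ell_e(k)}\leqslant A\bigl(1+(\Delta+1)e^{-\lambda W/\chi}\,2A\bigr)\leqslant2A .
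\]
Jensen's inequality and \eqref{slack} now give $\E\ell_e(k)\leqslant W/\chi$.

{\it Real versus reference totals.}
Total congestion is the sum of delivery times minus the sum of arrival times, each weighted by its amount.
This holds in both networks.
With $e$ ranging over the links into $d$,
\[
Q\leqslant\sum_{k,e}g_e(k)\bigl(kW+\chi\ell_e(k)\bigr)-\sum_kkW|\bs b(k)|=WQ_\rf+\chi\sum_{k,e}g_e(k)\ell_e(k).
\]
The total amount delivered is at most $Q_\rf$, so $\E Q\leqslant2WQ_\rf$.

A job of size $g$ on any link $e$ sends at most $g/(pw)$ in one slot.
It therefore costs at most $\kappa\rho_eg^2/(pw)$, and $R\leqslant2\kappa\chi R_\rf/(pW)$.
By the choice of $V'$,
\begin{equation}\label{real}
\E Q+V\,\E R\leqslant2W(Q_\rf+V'R_\rf).
\end{equation}

{\it The benchmark.}
Let $\bs y(k)=\E\bs q^\star(kW)$, and let $\bs h(k)$ be the sum of $\E\bs f^\star(n)$ over frame $k$.
By \eqref{dyn}, this is a cut-through flow for the arrivals $\bs b(k)$.
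From $|\bs f^\star(n)|\leqslant|\bs q^\star(n)|$ and the Cauchy--Schwarz inequality,
\[
\sum_k\bigl(|\bs y(k)|+|\bs h(k)|\bigr)\leqslant2\,\E Q^\star,\qquad\sum_{k,e}\rho_eh_e(k)^2\leqslant W\,\E R^\star .
\]
Put $s=(1+\alpha)^2$.
Since $s^2\leqslant e^{\epsilon/2}\leqslant1+\epsilon$, condition \eqref{fit} gives $h_e(k)\leqslant\nu_e/s$.
Apply Th.~\ref{th:cut} to the reference network with $L=\lceil1/\alpha\rceil$.
As $\frac L{L+1}-\frac1s\geqslant\frac\alpha s$,
\[
Q_\rf+V'R_\rf\leqslant\frac s\alpha\bigl(14L\,\E Q^\star+2sV'W\,\E R^\star\bigr).
\]
Substitute this in \eqref{real}, and use $s\leqslant3/2$, $L\leqslant9/\epsilon$ and $W^2V'=\kappa\chi V/p$.
\QEDA

\subsection*{Proof of Corollary~\ref{cor:avg}}

Fix $\eta>0$.
Since the benchmark has finite average backlog, there is a constant $M$ such that, for all large $T$, some $T'\in[T,(1+\eta)T]$ has $\E|\bs q^\star(T')|\leqslant M$.
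Delete the arrivals from slot $T'$ on.
By causality, this does not change the policy's first $T$ slots.

The proofs of Th.~\ref{th:static} and Th.~\ref{th:wireless} use only the benchmark's mean flows, priced at $\rho_e$, with no interference constraint.
Keep these mean flows before slot $T'$, and in the wireless case idle until the next frame.
Then drain the remaining backlog slowly enough to respect the margin.
This adds to $Q^\star$ and $R^\star$ amounts bounded independently of $T$.
Apply the finite-traffic inequality, divide by $T$, and let $T\to\infty$ and then $\eta\to0$.
\QEDA

\subsection*{Proof of Theorem~\ref{th:lower} (Lower Bounds)}

(a) Take nodes $1,2,3,d$ and unit-capacity links $1\to3$, $2\to3$, $1\to d$, $2\to d$ and $3\to d$.
Let $s=1+\epsilon$, and let $t$ be a large integer.
At slot $0$, an amount $2t/s$ arrives at each of nodes $1$ and $2$.
Any policy has $|\bs q(t)|\geqslant4t/s-3t\geqslant t/2$.
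So $\E\{q_i(t)+q_3(t)\}\geqslant t/4$ for some $i\in\{1,2\}$.

From slot $t$ on, let $2/s$ arrive at node $i$ in each of $U=\lfloor t/(16\epsilon)\rfloor$ slots.
The links leaving $\{i,3\}$ have total capacity $2$, so the content of this set falls by at most $2\epsilon$ per slot.
Its mean stays at least $t/8$ for $U+1$ slots, and $\E Q\geqslant t^2/(128\epsilon)$.

The benchmark sends $1/s$ per slot on both links leaving $i$, and forwards from node $3$ at once.
It drains the other source over its direct link in $2t$ slots.
The initial load of node $i$ is gone after slot $t$, and later arrivals leave within two slots.
Thus $Q^\star\leqslant6t^2+O(t+U)\leqslant7t^2$ for large $t$.

(b) Join $\chi=2r$ nodes to $d$ by links of capacity $2\chi^2$.
Only one link can be used per slot.
One packet arrives at every node at slot $0$.
In slots $1,\ldots,r$ and $2r+1,\ldots,2r+U$, one packet arrives at the node that the policy serves in that slot, if any.
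As the policy is deterministic, this defines a fixed traffic.

At slot $r+1$, every node holds at least one packet.
So at least $r$ nodes do at slot $2r+1$, and this remains true for $U$ more slots.
Hence $Q\geqslant rU$.

In slots $1,\ldots,r$, the benchmark empties $r$ nodes that receive nothing during those slots.
It empties the other nodes in slots $r+1,\ldots,2r$, and delivers each later packet in the slot after its arrival.
Its transmissions are at most $r+1\leqslant\chi$, so it has margin $2\chi$, and $Q^\star\leqslant U+O(\chi^2)$.
Let $U\to\infty$.
\QEDA

\end{document}
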